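\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rmq}[theo]{Remark}
\newtheorem*{assum}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\hM}{\hat{\mathcal M}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sign}{sign}

\title{Finite mixture regression: the price of refitting on a random model collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Lasso-MLE procedure selects sets of variables with the Lasso, refits a Gaussian mixture regression on each set by maximum likelihood, and chooses among the refits. Its oracle inequality assumes that the log-ratio between the true density and its projection on each model is at most $\tau$, and the penalty carries a factor $\tau$. We show that this factor cannot be replaced by $o(\tau)$. For a design with unnormalized columns, a misspecified true density and a growing bound on the coefficients, the Lasso path contains a model whose bias and complexity per observation are arbitrarily small, yet with high probability every refit along the path stays at a constant distance from the truth.

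We then remove the assumption, for a scalar response, a bounded fixed design, a bounded number of components, variances in a fixed interval and coefficients bounded by $A\ge1$. The oracle inequality holds for every true density and every random collection if $\tau$ is replaced by $(1+A^2|J|)\log n$, where $|J|$ is the number of variables in the model. Over arbitrary random collections this factor is optimal in the worst case, logarithm included.
\end{abstract}
\maketitle

\section{Introduction}

When covariates are numerous, a mixture of regressions cannot be fitted on every subset of them. The Lasso-MLE procedure of Devijver \cite{D1,D2} keeps only the supports of the $\ell_1$-penalized estimator of St\"adler, B\"uhlmann and van de Geer \cite{SBG}. It refits each support by maximum likelihood and selects one refit with a penalized criterion. The collection of models therefore depends on the data used for the refit.

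For a deterministic collection, the theorems of Massart \cite{Mas} and of Cohen and Le Pennec \cite{CL} give an oracle inequality with no assumption on the true density $s_0$. Following Meynet and Maugis-Rabusseau \cite{MM}, Devijver extends it to random collections by assuming that the Kullback--Leibler projection of $s_0$ on each model is at least $e^{-\tau}s_0$. The combinatorial part of the penalty is then multiplied by $1\vee\tau$. The assumption and the factor reappear in later work on low-rank mixtures \cite{D3} and on mixtures of experts \cite{NCNF}. The first of these papers points out that $\tau$ is unknown and discusses a larger penalty that does not involve it. The factor comes from Bernstein's inequality and a union bound, so one might suspect that it is an artefact of the proof, at least for Gaussian models selected by the Lasso. We know of no earlier lower bound on it.

We prove that it is not an artefact. Our setting has a scalar response, a bounded fixed design, at most $k_0$ components with $k_0\ge2$ fixed, variances in a fixed interval, and coefficients bounded by $A\ge1$. Suppose that the data have selected a model of small bias with $d$ variables out of $p$. In the worst case, the sample size needed for an accurate refit has order
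$$
\tau\,d\log(ep/d)\quad\text{under the assumption},\qquad
A^2d^2\log(ep/d)\log n\quad\text{without it}.
$$
The first order is the upper bound of \cite{D1}, apart from an entropy term that is negligible in our examples. We show that it is attained by the Lasso collection itself when $A$ is allowed to grow, whatever rule selects among the refits. With approximate projections in the assumption, it is also attained for any given $A$ and all large $\tau\le A^2d$, by another random collection. For the second order we prove the upper bound, and a matching example for a collection that is not built by the Lasso.

The lower bounds of \cite{DHL,ZWJ} concern the prediction error of shrinkage estimators in linear regression, and \cite{Led} discusses pitfalls of least squares refitting. In our examples the selection step does produce a good model, and it is the refit that fails. Maximum likelihood is known not to be robust \cite{BB}. However, the Kullback--Leibler bias is small here, so by \cite{CL} the failure must come from using the data twice. The quadratic dependence on $Ad$ in our upper bound is familiar from optimistic rates for smooth losses \cite{SST}. To obtain a single factor $\log n$ we use a relative entropy descent, a device with which Burstein, Iosevich and Krause \cite{BIK} removed a logarithm from restricted isometry bounds. The matching example adapts a second moment argument of B{\l}asiok et al.\ \cite{BL}.

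We now fix the notation. The design $x_1,\dots,x_n\in[-1,1]^p$ is deterministic, and $n\ge3$. The responses $y_i\in\mathbb R$ are independent, with densities $s_i=s_0(\cdot|x_i)$. We call the index $i$ a row. For densities $s,t$ and a fixed $\rho\in(0,1)$, let
$$
KL(s,t)=\int s\log\frac st,\qquad
JKL(s,t)=\frac1\rho KL\big(s,(1-\rho)s+\rho t\big),\qquad
h^2(s,t)=1-\int\sqrt{st}.
$$
For a conditional density $t$, put $t_i=t(\cdot|x_i)$ and $KL_n(t)=n^{-1}\sum_iKL(s_i,t_i)$. Define $JKL_n(t)$ and $h_n^2(t)$ in the same way. The letters $c,C$ denote positive constants that depend only on $\rho$, $k_0$ and the variance interval. We write $U\asymp V$ for $cV\le U\le CV$. We have
\begin{equation}\label{equiv}
JKL\asymp h^2\le1 .
\end{equation}
Indeed, $JKL$ is the divergence generated by $z\mapsto z-1-\rho^{-1}\log(1-\rho+\rho z)$, and the ratio of this function to $(\sqrt z-1)^2$ extends to a positive continuous function on $[0,\infty]$.

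Section \ref{sproc} describes the procedure and the mechanism of the examples. Section \ref{sres} states the results and Section \ref{sproof} proves them. Four lemmas are proved in the Appendix.

\section{The Lasso-MLE procedure}\label{sproc}

\subsection{The models}
Fix $k_0\ge2$ and $0<a_\Sigma<A_\Sigma$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For $m=(k,J)$ with $k\le k_0$ and $J\subset\{1,\dots,p\}$, the model $S_m$ consists of the conditional densities
$$
t(y|x)=\sum_{r=1}^k\pi_r\varphi_{\sigma_r}(y-\beta_rx).
$$
Here $\pi$ lies in the closed simplex, $\sigma_r\in[a_\Sigma,A_\Sigma]$, and the row vector $\beta_r$ is supported on $J$ with $\|\beta_r\|_\infty\le A$. We always take $A\ge1$. Let $\hat s_m$ be a maximum likelihood estimator (MLE) in $S_m$, and put
$$
\bias(m)=\inf_{t\in S_m}KL_n(t),\quad
\Delta(J)=(|J|+1)\log\frac{4ep}{|J|+1},\quad
\mathcal D(J)=(|J|+1)\log\Big(e+\frac{An}{|J|+1}\Big).
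$$
Note that $\Delta(J)\ge|J|+1$ and $\sum_Je^{-\Delta(J)}\le1$.

\subsection{The procedure and its known guarantee}
Fix $\gamma\in[0,1]$. For $k\le k_0$ and $\lambda>0$, the Lasso criterion is
$$
-\frac1n\sum_{i=1}^n\log t_i(y_i)+\lambda\sum_{r=1}^k\pi_r^\gamma\frac{\|\beta_r\|_1}{\sigma_r},
\qquad \pi_r>0,\quad\sigma_r\in[a_\Sigma,A_\Sigma],\quad\beta_r\in\mathbb R^p .
$$
This covers the exponents used in \cite{SBG,D2}. We call a parameter a \emph{Lasso solution} if it satisfies the first-order conditions in $\beta$ and its criterion is no larger than that of any parameter with $\beta=0$. Every global minimizer is a Lasso solution. The support of a solution is the union of the supports of its vectors $\beta_r$. The \emph{Lasso collection} is $\{1,\dots,k_0\}\times\mathcal J$, where $\mathcal J$ is the set of supports of all Lasso solutions, for all $k\le k_0$ and $\lambda>0$.

Given a nonempty random collection $\hM$, the procedure returns $\hat s_{\hat m}$, where
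\begin{equation}\label{select}
\hat m\in\operatorname*{argmin}_{m\in\hM}\Big\{-\sum_{i=1}^n\log\hat s_m(y_i|x_i)+\pen(m)\Big\}.
\end{equation}

\begin{assum}[$T(\tau,\delta)$]
For each $m$ that belongs to $\hM$ with positive probability, there is $\bar s_m\in S_m$ with $KL_n(\bar s_m)\le\bias(m)+\delta$ and $\bar s_m\ge e^{-\tau}s_0$ at every design point.
\end{assum}

Under this assumption, Theorems 3.2 and 4.1 of \cite{D1} take the following form in our setting, up to constants. With $\psi=1\vee\tau$, and $\pen$ a large multiple of $\mathcal D+\psi\Delta$,
\begin{equation}\label{oracle}
E\,JKL_n(\hat s_{\hat m})\le
C\,E\min_{m=(k,J)\in\hM}\Big\{\bias(m)+\frac{\mathcal D(J)+\psi\,\Delta(J)}n\Big\}+C\delta .
\end{equation}
Our $\delta$ is $\delta_{KL}/n$ in that paper. The question is how small $\psi$ can be. Our proofs do not use \eqref{oracle}.

\subsection{Why can the refit fail?}
Suppose that, on some rows, the response is near $0$ with probability $1-\eps$ and is an outlier near $-\mu$ with probability $\eps$. Suppose that the selected variables can place a component at $-\mu$ on all these rows, except on $M$ rows where an outlier has actually occurred. Each of these $M$ rows contributes about $\eps\mu^2$ to the Kullback--Leibler divergence, but about $\mu^2$ to the negative log-likelihood. If $n\asymp M\mu^2$, the bias has order $\eps$, while the unexplained outliers move the fitted variances by a constant. The work lies in making $M$ and $\mu$ large with few variables, and in making the Lasso select those variables.

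\section{Lower bounds and an oracle inequality}\label{sres}

In the next definition, $c_0$ and $C_0$ are constants given by the proofs. They do not depend on $\eps$, and neither do the constants implied by $\asymp$.

\begin{defi}
A random collection $\hM$ is an \emph{$\eps$-failure with support $\hat J$} if
\begin{enumerate}
\item[(a)] $(k_0,\hat J)\in\hM$ almost surely, and $E\bias(k_0,\hat J)\le C_0\eps$;
\item[(b)] with probability at least $1-\eps$, every MLE $\hat s_m$ in every model $m\in\hM$ has $JKL_n(\hat s_m)\ge c_0$.
\end{enumerate}
\end{defi}

\begin{theo}\label{lasso}
For each $\eps\in(0,1/4)$ there is $L_\eps$ with the following property. Let $\tau\ge L_\eps$, and let $d\ge1$ and $b\ge\log\tau$ be integers. There are a design in $[0,1]^p$, a bound $A\le2b\tau^3$ and a bounded, compactly supported $s_0$ such that, for every $\gamma\in[0,1]$, the Lasso collection satisfies $T(\tau,0)$ and is an $\eps$-failure with
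$$
|\hat J|=d,\qquad\log(p/d)\asymp b,\qquad\mathcal D(\hat J)\le C\Delta(\hat J),\qquad n\asymp\eps\,\tau\,\Delta(\hat J).
$$
\end{theo}

So the assumption cannot simply be deleted. It can be exchanged for a known quantity,
$$
\tau_J=(1+A^2|J|)\log n .
$$

\begin{theo}\label{upper}
There are constants $\kappa,C$ with the following property. Let the design in $[-1,1]^p$, the bound $A\ge1$, the density $s_0$ and the random collection $\hM$ be arbitrary. If $\pen(k,J)\ge\kappa\,\tau_J\Delta(J)$ for all $(k,J)$, the rule \eqref{select} satisfies
$$
E\,JKL_n(\hat s_{\hat m})\le C\,E\min_{m\in\hM}\Big\{\bias(m)+\frac{\pen(m)}n\Big\}.
$$
\end{theo}

The next theorem allows $A$ to be a constant. Its second part matches Theorem \ref{upper}.

\begin{theo}\label{fixed}
For each $\eps\in(0,1/4)$ there is $L_\eps$ with the following property. Let $A\ge1$, and let $d\ge L_\eps$ be a power of two. In each case below there are a design, a bounded, compactly supported $s_0$ and a data-dependent set $\hat J$ such that $\{(k_0,\hat J)\}$ is an $\eps$-failure.
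\begin{enumerate}
\item[(i)] Let $L_\eps\le\tau\le A^2d$ and $p=d2^b$, for an integer $b\ge L_\eps$. Then the design lies in $[-1,1]^p$, $T(\tau,C\eps)$ holds, $|\hat J|=d$ and $n\asymp\eps\,\tau\,\Delta(\hat J)$.
\item[(ii)] Let $A\le d$, and let $p$ be a power of two with $d^4\le p\le2^d$. Then the design lies in $[0,1]^p$, $|\hat J|=d-1$ and $n\asymp\eps\,\tau_{\hat J}\,\Delta(\hat J)$.
\end{enumerate}
\end{theo}

\begin{coro}
In each of the following cases, no rule for choosing $\hat m\in\hM$ satisfies \eqref{oracle} with one constant $C$ for all $n$, $p$, designs and true densities:
\begin{enumerate}
\item[(i)] $\psi=o(\tau)$ as $\tau\to\infty$, for the Lasso collection under $T(\tau,0)$, with $C$ independent of $A$;
\item[(ii)] $\psi=o(\tau)$ as $\tau\to\infty$, for arbitrary collections under $T(\tau,\delta)$, with $A$ fixed;
\item[(iii)] $\psi=o(|J|\log n)$ as $|J|,n\to\infty$, for arbitrary collections with no assumption, with $\delta=0$ and $A$ fixed.
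\end{enumerate}
\end{coro}

\begin{proof}
Use Theorems \ref{lasso}, \ref{fixed}(i) and \ref{fixed}(ii) respectively. The left side of \eqref{oracle} is at least $3c_0/4$. For fixed $\eps$, the ratio $(\mathcal D(\hat J)+\psi\Delta(\hat J))/n$ tends to $0$ as $\tau\to\infty$ in the first two cases, and as $d\to\infty$ in the third. The right side is then $O(\eps)$, and $\eps$ is arbitrary.
\end{proof}

\begin{rmq}
These are worst-case statements, proved at the sample size where consistency breaks down, for true densities outside the models. The design of Theorem \ref{lasso} has columns of very different norms. We do not know whether the Lasso collection can behave as badly when $A$ is fixed and the columns are normalized. For $\tau>A^2|J|$, our results determine the best factor under Assumption $T$ only up to $\log n$.
\end{rmq}

\section{Tools and proofs}\label{sproof}

\subsection{A general lemma on the maximum likelihood estimator}
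In the lower bounds $\eps$ is fixed. The expressions ``large'', ``with high probability'' and $o(\cdot)$ refer to $L_\eps\to\infty$, uniformly in the other parameters. Each example has a scale $\mu$, and both $\mu$ and $n$ tend to infinity.

Fix distinct $\sigma_1^*,\dots,\sigma_{k_0}^*\in(a_\Sigma,A_\Sigma)$, and let
$$
f=\frac1{k_0}\sum_{r=1}^{k_0}\varphi_{\sigma_r^*}(\cdot-\nu_r).
$$
We take $\nu=0$, except in the proof of Theorem \ref{fixed}(i), where $\nu=(1,0,\dots,0)$. Let $f_\mu$ be $f$ conditioned on $[-\mu,\mu]$, so that $KL(f_\mu,f)=o(1)$. Let $u$ be the uniform density on $[1,2]$, and put
$$
g=(1-\eps)u+\eps u(\cdot+\mu).
$$
A row with law $g$ is a \emph{test row}. It is an \emph{outlier} if $y_i<0$, and then $\mu/2\le|y_i|\le\mu-1$. Suppose that a mixture $t$ has the proportions and variances of $f$, with first mean $-\mu+e$ and second mean $0$. Bounding $t$ below by the relevant component gives
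\begin{equation}\label{klg}
KL(u,t)\le C,\qquad KL(g,t)\le C(1+\eps e^2).
\end{equation}

\begin{lem}\label{var}
\begin{enumerate}
\item[(i)] For each $\alpha>0$ there is $c_\alpha>0$ such that the following holds for large $\mu$. Let $t$ be a Gaussian mixture with at most $k_0$ components and all $\sigma_r\in[a_\Sigma,A_\Sigma]$. If $h^2(f_\mu,t)\le c_\alpha$, then after relabelling all parameters of $t$ are within $\alpha$ of those of $f$.
\item[(ii)] Suppose that a deterministic set $I$ of $n-o(n)$ rows has law $f_\mu$. For each $\xi>0$ there is $c(\xi)>0$ such that, with high probability, every MLE $\hat s$ in every model satisfies
$$
\sum_{i\notin I}\min_r(y_i-\hat\beta_rx_i)^2\ge\xi n\quad\Longrightarrow\quad h_n^2(\hat s)\ge c(\xi).
$$
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem \ref{lasso}}
Let $\mu=\sqrt{\tau/C_1}$, where $C_1\ge1$ is the constant of Step 5 below. Put
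$$
N=\lceil\eps\mu^2db\rceil,\qquad\eta=\mu^{-5}/(2b),\qquad A=\mu/\eta=2b\mu^6 .
$$
The rows are:
\begin{itemize}
\item $d$ blocks, each with one \emph{anchor row} of law $u$ and $b$ test rows;
\item $N$ \emph{decoy rows} of law $f_\mu$;
\item $L_0N$ \emph{blank rows} of law $f_\mu$, where the integer constant $L_0$ is chosen in Step 2.
\end{itemize}
The columns are as follows, all unspecified entries being zero.
\begin{itemize}
\item For each block $l$ and each subset $S$ of its test rows, the \emph{block column} $(l,S)$ equals $1$ on the anchor of the block and $\eta$ on $S$.
\item Each test row has a \emph{private column}, equal to $\mu^{-5}$ on that row.
\item Each decoy row has a private column, equal to $\mu^{-3}$ on that row.
\end{itemize}
Rows with different laws have different covariates, so this defines a conditional density $s_0$. We have $n\asymp N$ and $p=d2^b+db+N$. Since $b\ge\log\tau$, the stated relations between the parameters follow. With high probability, the number of outliers lies between $\eps db/2$ and $2\eps db$.

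Let $S_l$ be the set of test rows of block $l$ that are not outliers, and let $\hat J=\{(l,S_l):l\le d\}$.

\subsubsection*{Step 1: the supports of the Lasso solutions}
For a Lasso solution $t$, put
$$
w_{ir}=\frac{\pi_r\varphi_{\sigma_r}(y_i-\beta_rx_i)}{t_i(y_i)}>0,\qquad
e_{ir}=\frac{w_{ir}(y_i-\beta_rx_i)}{\sigma_r^2},\qquad
\Lambda_r=\frac{n\lambda\pi_r^\gamma}{\sigma_r}.
$$
The first-order conditions are
\begin{equation}\label{kkt}
\Big|\sum_ix_{ij}e_{ir}\Big|\le\Lambda_r\ \text{ for all }j,\qquad
\sum_ix_{ij}e_{ir}=\Lambda_r\sign\beta_{rj}\ \text{ if }\beta_{rj}\ne0 .
\end{equation}
Fix $r$ and a block $l$ with anchor $a$. The private columns give $|e_{ir}|\le\mu^5\Lambda_r$ on the test rows. These rows therefore contribute at most $\Lambda_r/2$ in absolute value to the sum in \eqref{kkt} for a block column. So every nonzero $\beta_{r,(l,S)}$ has the sign of $e_{ar}$. This is the sign of $y_a-B$, where $B=\sum_S\beta_{r,(l,S)}$. As $y_a\in[1,2]$, all these coefficients are nonnegative and $B\le2$.

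The block columns thus add a number in $[0,2\eta]$ to the fitted mean of each test row. By \eqref{kkt}, a nonzero private coefficient has the sign of the residual of its row. Hence each test residual $y_i-\beta_rx_i$ is nonzero, has the sign of $y_i$, and is at most $\mu$ in absolute value. It follows that $S_l$ is the unique maximizer of $S\mapsto e_{ar}+\eta\sum_{i\in S}e_{ir}$. By \eqref{kkt}, an active block column attains this maximum. Therefore
\begin{equation}\label{supp}
\text{every }J\in\mathcal J\text{ consists of columns of }\hat J\text{ and of private columns.}
\end{equation}

Decoy residuals are likewise at most $\mu$ in absolute value. Using $\sum_rw_{ir}=1$, we get four more consequences of \eqref{kkt}.
\begin{enumerate}
\item[(a)] If a private test column is active in component $r$, then $n\lambda\pi_r^\gamma\le\mu^{-4}/a_\Sigma$.
\item[(b)] If a private decoy column is active in component $r$, then $n\lambda\pi_r^\gamma\le\mu^{-2}/a_\Sigma$.
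\item[(c)] If the column of decoy row $i$ is not in the support, then $\mu^{-3}|y_i|\le k_0A_\Sigma n\lambda$.
\item[(d)] If $(l,S_l)$ is not in the support, then $1\le k_0A_\Sigma n\lambda$, by \eqref{kkt} for the column $(l,\emptyset)$.
\end{enumerate}
For $k=1$ a global minimizer exists, and its support is $\hat J$ whenever $\mu^{-2}/a_\Sigma<n\lambda<1/(k_0A_\Sigma)$. Thus $\hat J\in\mathcal J$ almost surely.

\subsubsection*{Step 2: the proportions are bounded below}
Let $t^{(k)}$ minimize $KL(f,\cdot)$ among centred mixtures with at most $k$ components and $\sigma_r\in[a_\Sigma,A_\Sigma]$. Let $v_k$ be the minimum. As in \cite{Ler}, we have $v_1>\dots>v_{k_0}=0$. Indeed, if $k<k_0$ then $t^{(k)}\ne f$, so $\int f^2/t^{(k)}>1$. Some component $\varphi$ of $f$ then has $\int f\varphi/t^{(k)}>1$, and mixing a small amount of $\varphi$ into $t^{(k)}$ lowers the divergence.

By compactness there are constants $\pi_0,\alpha\in(0,1)$ such that any centred mixture $t$ with $k\le k_0$ components, one of proportion below $\pi_0$, has $KL(f,t)\ge v_k+3\alpha$. We apply the uniform law of large numbers to the blank rows. The truncation is harmless because $f_\mu\le2f$ and $f_\mu\to f$. With high probability, the log-likelihood of every such $t$ on the blank rows is smaller than that of $t^{(k)}$ by at least $\alpha L_0N$.

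There are at most $2N$ other rows. On them, any parameter gains at most $C\sum_i(1+y_i^2)$ over $t^{(k)}$. With high probability this is at most $C'N$, where $C'$ does not depend on $L_0$. Fix $L_0>C'/\alpha$. A Lasso solution has log-likelihood at least that of $t^{(k)}$. Hence, with high probability, all Lasso solutions have $\min_r\pi_r\ge\pi_0$.

The same comparison holds for expected log-likelihoods. So for large $\mu$, every minimizer of $KL_n$ in a model also has $\min_r\pi_r\ge\pi_0$.

\subsubsection*{Step 3: every refit fails}
We work on the events above, and take $J\in\mathcal J$.

Suppose first that $J$ has no private test column. By \eqref{supp}, all its columns vanish on all outliers. For any parameter supported on $J$, the squared residuals of the outliers sum to at least $\eps db\mu^2/8\ge cn$. Lemma \ref{var}(ii), with $I$ the decoy and blank rows, gives $h_n^2(\hat s_{(k,J)})\ge c$ for all $k$.

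Suppose now that $J$ has a private test column. Then $n\lambda\le C\mu^{-4}$, by (a) and Step 2. By (c), for large $\mu$ the set $J$ contains the column of every decoy row with $|y_i|\ge1$. With high probability there are at least $cn$ such rows. On each of them, an MLE centres every component of positive weight at $y_i$: this is feasible since $\mu^4\le A$, and it affects no other row. The fitted density is then symmetric about $y_i$, so it gives mass at least $1/2$ to $[1,\infty)$ or to $(-\infty,-1]$. Under $f_\mu$, each of these sets has mass at most $1/2-c$. Again $h_n^2(\hat s_{(k,J)})\ge c$. In both cases \eqref{equiv} gives the bound on $JKL_n$.

\subsubsection*{Step 4: the bias}
Take the proportions and variances of $f$, let $\beta_1=-A$ on $\hat J$, and set all other coefficients to zero. The first mean is $-\mu$ on the sets $S_l$ and $0$ on the outliers. The expected number of outliers is $\eps db$, so \eqref{klg} gives
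$$
n\,E\bias(k_0,\hat J)\le o(n)+Cdb+C\eps^2\mu^2db\le C\eps n .
$$

\subsubsection*{Step 5: Assumption $T(\tau,0)$}
Let $J$ be as in \eqref{supp}, and let $\bar s$ minimize $KL_n$ in $S_{(k,J)}$. A minimizer exists by compactness, and its proportions are at least $\pi_0$.

Outside the anchors, all component means of $\bar s$ lie in $[-\mu,\mu]$. For a row with no private column in $J$, this follows from $\eta A=\mu$. For a row with such a column, a mean outside $[-\mu,\mu]$ could be moved to the nearest endpoint without changing other rows, and this would increase $\bar s_i$ on the support of $s_i$.

Consider an anchor whose block column is in $J$; the other anchors have all means zero. Let $B$ be the smallest absolute value of the $k$ coefficients of that column. The divergence on the anchor is at least $cB^2-C$. Replace this smallest coefficient by $0$. The divergence on the anchor becomes at most $C$. The total divergence on the test rows increases by at most $b\cdot\eta B\cdot3\mu/a_\Sigma^2\le CB$, because the derivative of the log-density in one mean is at most $3\mu/a_\Sigma^2$ along the way. Minimality gives $cB^2\le C+CB$, so $B\le C$.

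On every row, therefore, $\bar s_i\ge e^{-C\mu^2}$ on the support of $s_i$. Since $s_0$ is bounded, $\bar s\ge e^{-C_1\mu^2}s_0=e^{-\tau}s_0$ for a suitable constant $C_1$. \qed

\subsection{Proof of Theorem \ref{fixed}}

\subsubsection{Part (i)}
We encode the positions of the outliers by choosing one column in each of $d$ sections, in the manner of sparse regression codes \cite{VJT}.

Let $\mu=\sqrt{\tau/C_1}$ for a large constant $C_1\ge1$, and put $V=\eps\mu^2db$. Let $H$ be a $d\times d$ Hadamard matrix with entries $\pm1$. There are $db$ test rows, indexed by $(v,i)$ with $v\le b$ and $i\le d$. For each $l\le d$ there are also $\lceil\eps\mu^2b\rceil$ anchor rows of law $f_\mu$, where now $\nu=(1,0,\dots,0)$. Thus $V\le n\le2V$ for large $\mu$.

For $l\le d$ and $\zeta\in\{\pm1\}^b$, the column $(l,\zeta)$ equals $1/A$ on the anchors of $l$ and $0$ on the other anchors. On the test row $(v,i)$ it equals
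\begin{equation}\label{col}
\frac\mu A\Big(-\frac1d+\sqrt{\frac\eps d}\,\zeta_vH_{il}\Big).
\end{equation}
These entries lie in $[-1,1]$ because $\mu\le A\sqrt d$. Let $O$ be the set of outliers, and put
$$
U_{lv}=\sum_iH_{il}\one\{(v,i)\in O\},\qquad\zeta^l_v=\sign U_{lv},\qquad\hat J=\{(l,\zeta^l):l\le d\},
$$
with $\sign0=1$. Then $\Delta(\hat J)\asymp db$, so $n\asymp\eps\tau\Delta(\hat J)$.

Let $\bar s$ have the proportions and variances of $f$, with $\beta_1=A$ on $\hat J$ and all other coefficients zero. On the anchors, $\bar s=f$. On the test rows its first mean is $-\mu+e_{vi}$, where
$$
e_{vi}=\mu\sqrt{\eps/d}\,\sum_l\zeta^l_vH_{il},\qquad\sum_{v,i}e_{vi}^2=V .
$$
By \eqref{klg}, $KL_n(\bar s)\le C\eps$. The second component gives $\bar s\ge e^{-C_1\mu^2}s_0$. This proves the bias bound and $T(\tau,C\eps)$.

Next we show that $e$ is large on the outliers. When $\eps d\ge1$, the variable $Z=U_{lv}-EU_{lv}$ has $EZ^2\asymp\eps d$ and $EZ^4\le C(\eps d)^2$. H\"older's inequality gives $E|U_{lv}|\ge E|Z|/2\ge c\sqrt{\eps d}$. The $b$ sums $\sum_l|U_{lv}|$ are independent, and their second moments are at most $\eps d^3$ by orthogonality. By Chebyshev's inequality there is a constant $c_1\in(0,1)$ such that, with high probability,
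$$
\sum_Oe_{vi}=\mu\sqrt{\eps/d}\,\sum_{l,v}|U_{lv}|\ge\frac{c_1V}\mu,\qquad|O|\le\frac{2V}{\mu^2}.
$$
The terms with $|e_{vi}|>2\mu/c_1$ contribute at most $c_1V/(2\mu)$ to the first sum. Hence $\sum_O(|e_{vi}|\wedge\mu)\ge c_1^2V/(4\mu)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{big}
\sum_O(|e_{vi}|\wedge\mu)^2\ge c_1^4V/32 .
\end{equation}

Let $\hat s$ be an MLE in $S_{(k_0,\hat J)}$, let $\alpha$ be a small constant, and suppose that $h_n^2(\hat s)\le\alpha^2c_\alpha$. For all but $2\alpha^2d$ values of $l$, Lemma \ref{var}(i) applies to the anchors of $l$. The relabelling is the same for all these $l$, because the $\sigma_r^*$ are distinct. For these $l$ the coefficients of $\hat s$ and $\bar s$ differ by at most $\alpha A$, and for the others by at most $2A$. Thus $\|\hat\beta_r-\beta_r\|_2^2\le9\alpha^2A^2d$. We treat the first term of \eqref{col} by Cauchy--Schwarz and the second by orthogonality, and obtain
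$$
\sum_O\big((\hat\beta_r-\beta_r)x_{vi}\big)^2\le18\alpha^2(\mu^2|O|+V)\le54\alpha^2V .
$$
On an outlier,
$$
\min_r|y_{vi}-\hat\beta_rx_{vi}|\ge(|e_{vi}|\wedge\mu)-2-\max_r|(\hat\beta_r-\beta_r)x_{vi}| .
$$
Take $\alpha$ small and $\mu$ large. By \eqref{big} and the triangle inequality in $\ell_2(O)$, the squares of the left side sum to at least $cn$. Lemma \ref{var}(ii) then gives $h_n^2(\hat s)\ge c$. So in all cases $h_n^2(\hat s)\ge c\wedge\alpha^2c_\alpha$. \qed

\subsubsection{Part (ii)}
Write $d=2^s$ and $p=2^b$, so that $b\ge4s$. Put $M=\lfloor\eps sb/4\rfloor$ and $\mu=Ad/2$. There are $dM$ test rows, and $\lceil M\mu^2\rceil$ blank rows with $x_i=0$ and law $f_\mu$, where $\nu=0$. Each test row carries a vector $z_i\in\mathbb F_2^b$. Call an $s$-dimensional subspace $W$ of $\mathbb F_2^b$ \emph{suitable} if at most $3M$ test rows have $z_i\perp W$, and at least $M/2$ of those rows are outliers.

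\begin{lem}\label{sub}
There is a deterministic choice of the $z_i$ for which a suitable subspace exists with high probability.
\end{lem}

Index the columns by $a\in\mathbb F_2^b$. For $a\ne0$, the entry on test row $i$ is $\langle a,z_i\rangle\in\{0,1\}$. The column $a=0$ is the indicator of the test rows, and serves only to distinguish them from the blank rows. Let $\hat J=W\setminus\{0\}$ for a suitable $W$. If there is none, use a fixed $W$ with at most $3M$ orthogonal rows; one exists by the lemma.

The restrictions on $A$ and $p$ give $\log n\asymp s$. Hence $n\asymp\eps A^2d^2sb\asymp\eps\tau_{\hat J}\Delta(\hat J)$.

The real sum of the entries of row $i$ over $\hat J$ is $0$ if $z_i\perp W$, and $d/2$ otherwise. Take the proportions and variances of $f$, with $\beta_1=-A$ on $\hat J$ and all other coefficients zero. By \eqref{klg},
$$
n\bias(k_0,\hat J)\le o(n)+CdM+C\eps\mu^2M\le C\eps n .
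$$
If $W$ is suitable, all columns of $\hat J$ vanish on at least $M/2$ outliers. Their squared residuals sum to at least $M\mu^2/8\ge cn$, and Lemma \ref{var}(ii) applies. \qed

\subsection{Proof of the oracle inequality of Theorem \ref{upper}}
For $m=(k,J)$, put $\Gamma(m)=\tau_J\Delta(J)$. Let $\ell(t)=\sum_i\log(s_i/t_i)(y_i)$. The first lemma is a standard bracketing bound, in the style of \cite{WS}.

\begin{lem}\label{brack}
With probability at least $1-k_0/n$, we have $2nh_n^2(t)\le\ell(t)+C\Gamma(m)$ for all $m$ and all $t\in S_m$.
\end{lem}

The second lemma describes a regression function at all precisions with one common budget. A \emph{word} is a finite sequence of letters $(i,\varsigma,\theta)$, where $i\le n$, $\varsigma=\pm1$, and $\theta$ is a power of two in $[1,2\sqrt n]$. The length of a word $\omega$ is $|\omega|$.

\begin{lem}\label{words}
To each word $\omega$ and integer $d\ge0$ one can associate a deterministic vector $F^{\omega,d}\in\mathbb R^n$ with the following property. Let $\beta$ be supported on $J$ with $\|\beta\|_\infty\le A$, and let $\Theta$ be a set of powers of two in $[1,2\sqrt n]$. There are words $(\omega_\theta)_{\theta\in\Theta}$ such that
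$$
\max_i|\beta x_i-F_i^{\omega_\theta,|J|}|\le\theta\ \text{ for all }\theta\in\Theta,\qquad
\sum_{\theta\in\Theta}\theta^2|\omega_\theta|\le3A^2|J|\Delta(J).
$$
\end{lem}

For each $m$, choose a deterministic $\bar s_m\in S_m$ with $KL_n(\bar s_m)\le\bias(m)+1/n$. Put $B(m)=nKL_n(\bar s_m)+\Gamma(m)$, and let $m^*=(k^*,J^*)$ minimize $B$ over all models. If $B(m^*)>n$, the theorem follows from \eqref{equiv}. We therefore assume $B(m^*)\le n$.

We shall find a random variable $W\ge0$ with $EW\le CB(m^*)$ such that, with probability at least $1-1/n$,
\begin{equation}\label{unif}
\ell(\bar s_m)\le CB(m)+W\qquad\text{for all }m\text{ with }B(m)\le n .
\end{equation}
This suffices. Take $\kappa$ large, and work on this event and that of Lemma \ref{brack}. Every $m\in\hM$ with $B(m)\le n$ satisfies
$$
2nh_n^2(\hat s_{\hat m})\le\ell(\hat s_{\hat m})+\pen(\hat m)\le\ell(\bar s_m)+\pen(m)\le CB(m)+\pen(m)+W .
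$$
The final bound also holds when $B(m)>n$, since $h_n^2\le1$. Minimize over $m\in\hM$ and take expectations, using $B(m^*)\le B(m)$. The exceptional events add at most $C/n$ to the risk.

\subsubsection*{Step 1: a decomposition}
For $t=\bar s_m$, let $R=A|J|$ and
$$
D_i(y)=\min_r\max\Big\{|y-\beta_rx_i|,\sqrt{\log(1/\pi_r)}\Big\},\qquad D_i=D_i(y_i).
$$
Then $-\log t_i(y)\le C(1+D_i(y)^2)$. If $Y$ has density $t_i$, conditioning on its component gives
$$
P(D_i(Y)>z)\le k_0e^{-z^2}+2e^{-z^2/(2A_\Sigma^2)}.
$$
Let $v$ be a large constant multiple of $\sqrt{\log n}$. For a small constant $c$, it follows that
$$
\int\exp\big(cD_i(y)^2\one\{D_i(y)>v\}\big)\,t_i(y)\,dy\le1+1/n .
$$
The entropy inequality $\int Zs\le KL(s,t)+\log\int e^Zt$ now yields
\begin{equation}\label{tail}
\sum_iE\big[D_i^2\one\{D_i>v\}\big]\le C\big(nKL_n(t)+1\big)\le CB(m).
\end{equation}
Since some proportion is at least $1/k_0$, we also have
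\begin{equation}\label{comp}
D_i\ge|y_i|-R,\qquad\text{and}\qquad D_i\le|y_i|+R\ \text{ if }D_i>v .
\end{equation}
Let $K$ be a large constant multiple of $v^2$, and put $\ell_i=\log(s_i/t_i)(y_i)$. Then $-\log t_i(y_i)\le K$ whenever $D_i\le6v$. Distinguishing the cases $\ell_i\le2K$ and $\ell_i>2K$, we get
\begin{equation}\label{dec}
\ell_i\le(\ell_i\wedge2K)+(\log s_i(y_i)-K)_++CD_i^2\one\{D_i>6v\}.
\end{equation}

\subsubsection*{Step 2: the first two terms}
Let $\phi(z)=e^{-z}-1+z$. Then $E\phi(\ell_i)\le KL(s_i,t_i)$, and $z^2\le(2+z_+)\phi(z)$ for all real $z$. Put $K'=2+2K$ and $Z_i=\ell_i\wedge2K$, so that $Z_i^2\le K'\phi(\ell_i)$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$
Ee^{Z_i/K'}\le1+2KL(s_i,t_i)/K'.
$$
Hence $P(\sum_iZ_i>2nKL_n(t)+K'z)\le e^{-z}$. By a union bound, the variable
$$
W_1=\max_{m:\,B(m)\le n}\Big(\sum_iZ_i-2nKL_n(\bar s_m)-K'\Delta(J)\Big)_+
$$
has $EW_1\le k_0K'\le CB(m^*)$. The first terms of \eqref{dec} therefore sum to at most $CB(m)+W_1$.

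The sum $W_2$ of the second terms does not depend on $m$. As $t_i\le1/a_\Sigma$, we have $(\log s_i(y_i)-K)_+\le(\ell_i-1)_+\le\phi(\ell_i)$. Taking $m=m^*$ gives $EW_2\le B(m^*)$.

\subsubsection*{Step 3: the largest distances}
Let $R^*$ and $D_i^*$ be the quantities attached to $m^*$, and put $\bar R=R\vee R^*$. If $D_i>6(\bar R\vee v)$, then \eqref{comp} gives $D_i^*\ge D_i-2\bar R\ge2D_i/3>v$. The sum of $D_i^2$ over these rows is at most
$$
W_3=\frac94\sum_i(D_i^*)^2\one\{D_i^*>v\},
$$
and $EW_3\le CB(m^*)$ by \eqref{tail}.

\subsubsection*{Step 4: the intermediate distances}
Let $\Theta$ be the set of powers of two in $[v,2\bar R]$. We have $\bar R^2\log n\le B(m)\le n$, so $\Theta\subset[1,2\sqrt n]$ and $|J|\le n$. Moreover,
\begin{equation}\label{dyad}
D_i^2\one\{6v<D_i\le6\bar R\}\le36\sum_{\theta\in\Theta}\theta^2\one\{D_i>3\theta\}.
\end{equation}

A \emph{pattern} consists of a power of two $\theta\in[1,2\sqrt n]$, an integer $0\le d\le n$, and a list of between $1$ and $k_0$ words. There are at most $n^{C(M+1)}$ patterns whose words have total length $M$. For a pattern, let $N$ count the rows with $|y_i-F_i^{\omega,d}|>2\theta$ for every word $\omega$ in the list. This is a sum of independent Bernoulli variables, so $P(N>2EN+z)\le e^{-z}$. Thus, with probability at least $1-1/n$, all patterns satisfy
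\begin{equation}\label{count}
N\le2EN+C(M+1)\log n .
\end{equation}

Apply Lemma \ref{words} to each vector $\beta_r$ of $\bar s_m$. For $\theta\in\Theta$, form the pattern with $d=|J|$ from the words $\omega_\theta$ of the components with $\pi_r\ge e^{-\theta^2}$. There is at least one such component. Let $M_\theta$ be the total length of these words. This pattern counts every row with $D_i>3\theta$, and it counts only rows with $D_i>\theta$. By \eqref{count},
\begin{align*}
\sum_{\theta\in\Theta}\theta^2\sum_i\one\{D_i>3\theta\}
&\le2\sum_{\theta\in\Theta}\theta^2\sum_iP(D_i>\theta)+C\log n\sum_{\theta\in\Theta}\theta^2(M_\theta+1)\\
&\le\frac83\sum_iE\big[D_i^2\one\{D_i>v\}\big]+C\big(A^2|J|\Delta(J)+\bar R^2\big)\log n .
\end{align*}
By \eqref{tail}, this is at most $CB(m)$. Together with \eqref{dec}, \eqref{dyad} and Steps 2 and 3, this proves \eqref{unif} with $W=W_1+W_2+CW_3$. \qed

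\section{Appendix: technical results}

\subsection{Proof of Lemma \ref{var}}
(i) Complete each mixture to $k_0$ components with zero proportions. Since $h(f_\mu,f)\to0$, it is enough to prove the statement with $f$ in place of $f_\mu$. Consider a sequence of mixtures that tends to $f$ in Hellinger distance. Along a subsequence all parameters converge, the means in $[-\infty,\infty]$. The pointwise limit is the sum of the components with finite limiting means, and it equals $f$. Distinct Gaussian densities are linearly independent, and $f$ has exactly $k_0$ of them. So the limiting parameters are those of $f$ up to relabelling, which proves (i).

(ii) For a mixture with parameter $\vartheta=(\pi_r,m_r,\sigma_r)_r$, where the $m_r$ are the means, let $w_r(y)$ be the posterior probability of component $r$. Put
$$
Q(y,\vartheta)=\sum_rw_r(y)\frac{(y-m_r)^2}{\sigma_r^2}\ge0 .
$$
At the parameter $\vartheta^*$ of $f$, we have $\int Q(y,\vartheta^*)f(y)\,dy=1$. We may assume $\xi'=\xi/A_\Sigma^2\le1$. By monotone convergence there are $\alpha>0$ and $M\ge1$ such that
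$$
Q_0(y)=M\wedge\inf_{\|\vartheta-\vartheta^*\|_\infty\le\alpha}Q(y,\vartheta)
$$
satisfies $\int Q_0f>1-\xi'/4$. Decrease $\alpha$ so that, throughout this neighbourhood, the proportions are positive and the $\sigma_r$ lie in $(a_\Sigma,A_\Sigma)$. With high probability, $\sum_{i\in I}Q_0(y_i)\ge(1-\xi'/4)n$. We work on this event, which does not depend on the model.

Suppose that $h_n^2(\hat s)<c_\alpha\xi'/(4M)$, and let $\hat\vartheta_i$ be the parameter of $\hat s$ on row $i$. By (i), $\hat\vartheta_i$ lies in the neighbourhood, up to relabelling, for all but $\xi'n/(4M)$ rows of $I$. In particular all the $\hat\sigma_r$ are interior. The derivative of the log-likelihood under a common rescaling of the $\hat\sigma_r$ therefore vanishes, which means that $\sum_{i=1}^nQ(y_i,\hat\vartheta_i)=n$. But the rows of $I$ contribute at least $(1-\xi'/2)n$ to this sum. Under the hypothesis of (ii), the other rows contribute at least $\xi'n$. This is a contradiction. \qed

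\subsection{Proof of Lemma \ref{sub}}
B{\l}asiok et al.\ \cite{BL} use a second moment over subspaces to find one that a random sample misses. We need one that the outliers hit too often.

Let $o_i$ indicate that row $i$ is an outlier. Under $P_0$, let the $z_i$ be uniform and the $o_i$ be Bernoulli with parameter $\eps$, all independent. For $d\ge1/\eps$, let $P_W$ have density
$$
\prod_{i=1}^{dM}\Big(1+\frac{o_i}\eps\Big(\one\{z_i\perp W\}-\frac1d\Big)\Big)
$$
with respect to $P_0$. Under $P_W$ the rows are independent, and
$$
P_W(z_i\perp W,\ o_i=1)=\frac{\eps+1-1/d}d\ge\frac1d,\qquad P_W(z_i\perp W)\le\frac2d .
$$
By Chebyshev's inequality, $W$ is suitable with $P_W$-probability $1-O(1/M)$.

Let $\bar P$ be the average of the $P_W$ over all $s$-dimensional subspaces. Let $W,W'$ be independent and uniform, and put $j=\dim(W\cap W')$. Under $P_0$, the indicators of $z_i\perp W$ and $z_i\perp W'$ have covariance $(2^j-1)/d^2$. Hence
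$$
1+\chi^2(\bar P,P_0)=E\Big(1+\frac{2^j-1}{\eps d^2}\Big)^{dM}.
$$
The integrand is $1$ when $j=0$. For $1\le j\le s$ we have $2^j/d\le j/s$, so it is at most $e^{Mj/(\eps s)}\le e^{jb/4}$.

The space $W$ contains at most $d^r$ linearly independent $r$-tuples, and each lies in $W'$ with probability at most $(d/p)^r$. Thus $P(j\ge r)\le(d^2/p)^r\le2^{-rb/2}$. Since $(\log2)/2>1/4$,
$$
\chi^2(\bar P,P_0)\le\sum_{r\ge1}2^{-rb/2}e^{rb/4}=o(1).
$$
A suitable subspace exists with $\bar P$-probability $1-o(1)$, hence also with $P_0$-probability $1-o(1)$. By averaging, the same holds conditionally on some value of $(z_i)$. \qed

\subsection{Proof of Lemma \ref{brack}}
Cut the parameter set of $S_m$ into cells in which the proportions and the $\sigma_r$ vary by at most $c/n^2$, and each coefficient by at most $c/(n^2|J|)$. As $A\ge1$, this can be done with $N_m$ cells, where
$$
\log N_m\le C(|J|+1)\log\big(n(1+A|J|)\big)\le C\Gamma(m).
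$$
Within a cell, the means on each row vary by at most $c/n^2$. The derivatives of a Gaussian density in its mean and standard deviation have an integrable envelope over such a range, with integral at most $C$. So for small $c$, the supremum $U_i$ of the $t_i$ over the cell satisfies $\int(U_i-t_i)\le n^{-2}$ for every $t$ in the cell. For each such $t$,
$$
a:=\prod_i\int\sqrt{s_iU_i}\le\prod_i\Big(1-h^2(s_i,t_i)+\frac1n\Big)\le e^{1-nh_n^2(t)} .
$$
By Markov's inequality, with probability at least $1-k_0/n$, all cells of all models satisfy
$$
\prod_i\sqrt{U_i(y_i)/s_i(y_i)}\le a\,nN_me^{\Delta(J)} .
$$
On this event, $-\ell(t)/2\le1-nh_n^2(t)+\log(nN_m)+\Delta(J)$, which is the claim. \qed

\subsection{Proof of Lemma \ref{words}}
The update and its potential are those of the exponentiated gradient algorithm \cite{KW}; see \cite{BIK} for the use of such a descent to save a logarithm.

For $d=0$, take $F^{\omega,0}=0$ and empty words. For $d\ge1$, let $R=Ad$ and $\tilde x_i=(x_i,-x_i)\in[-1,1]^{2p}$. We attach to each word a probability vector $w^\omega$ on the $2p$ coordinates. The empty word gives the uniform vector. Appending the letter $(i,\varsigma,\theta)$ multiplies coordinate $j$ by $\exp(\varsigma\theta\tilde x_{ij}/R)$ and renormalizes. Put $F_i^{\omega,d}=R\langle w^\omega,\tilde x_i\rangle$.

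Let $d=|J|$. For $j\in J$, give the weights $(A+\beta_j)/(2R)$ and $(A-\beta_j)/(2R)$ to the two copies of coordinate $j$. This defines a probability vector $w^*$ with $\beta x_i=R\langle w^*,\tilde x_i\rangle$. Its entries are at most $1/d$, so $KL(w^*,w^\emptyset)\le\log(2p/d)$.

Start from the empty word and go through $\Theta$ in decreasing order. At stage $\theta$, as long as some $(i,\varsigma)$ has $\varsigma(\beta x_i-F_i^{\omega,d})>\theta$, append the letter $(i,\varsigma,\theta)$. By Hoeffding's lemma, this changes $KL(w^*,w^\omega)$ by at most
$$
-\frac\theta R\,\varsigma\langle w^*-w^\omega,\tilde x_i\rangle+\frac{\theta^2}{2R^2}\le-\frac{\theta^2}{2R^2}.
$$
Each stage therefore ends. Let $\omega_\theta$ be the word at the end of stage $\theta$; it has the required precision.

The word is never reset, so the sum of $\theta^2$ over all appended letters is at most $2R^2\log(2p/d)$. A letter appended at stage $\theta'$ belongs to the words $\omega_\theta$ with $\theta\le\theta'$, and $\sum_{\theta\le\theta'}\theta^2\le4\theta'^2/3$. Hence
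$$
\sum_{\theta\in\Theta}\theta^2|\omega_\theta|\le\frac83A^2d^2\log\frac{2p}d\le3A^2|J|\Delta(J).
$$
This completes the proof. \qed

\end{document}
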